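\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmC}{\mathrm{C}}
\newcommand{\Pe}{\mathrm{P}_{\mathrm{e}}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Ensemble-Tight Second-Order Asymptotics of SIC Decoding for RAC with a Common Spherical-Type Codebook}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study successive interference cancellation (SIC) in a random access channel (RAC) where $k$ active users share one random spherical-type codebook of blocklength $n$, with sub-blocks of length at least of order $n/k$. The additive noise is i.i.d.\ with a finite fourth moment. A nearest neighbor search over a shared codebook cannot be aimed at a particular user, so the channel output decides the decoding order. We determine what this order is worth. For fixed $k\geq2$ and fixed power, the ensemble-tight second-order term is a quantile of the maximum of $k$ correlated Gaussian variables. It strictly exceeds the achievability bound of Wang, Bai, Wu, and Zhou (2024). For fixed power and $k=n^{\alpha+o(1)}$ known to the receiver, where $0<\alpha<1$, the payload exceeds the treating-interference-as-noise value by $(1+o(1))\sqrt{\min\{2\alpha,1-\alpha\}(n/k)\log n}$ nats at every fixed error probability. We also find the next term on both sides of the transition at $\alpha=1/3$ and inside the critical window. Finally, for Gaussian noise and fixed $k$ and power, SIC is second-order optimal for this ensemble among all decoders that reach the codebook only through $e^{o(\sqrt n)}$ calls to single-user decoders with arbitrary metrics. Allowing $e^{\tau\sqrt n}$ calls adds $\tau\sqrt n+o(\sqrt n)$ nats.
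\end{abstract}

\section{Introduction}

In unsourced random access \cite{poly}, all devices use the same codebook, and the receiver has to recover the set of transmitted messages without saying who sent them. Yavas, Kostina, and Effros \cite{yke} gave a rateless code of this kind for the Gaussian random access channel (RAC). Its codewords are of spherical type, that is, concatenations of independent spherical sub-codewords. With joint decoding, it attains the second-order rate obtained in \cite{ml} for the multiple access channel (MAC) with known users. Joint nearest neighbor (JNN) decoding of $k$ users searches through about $M^k$ candidates, where $M$ is the codebook size. Successive interference cancellation (SIC) needs only $k$ searches through $M$ codewords.

Both decoders can be used without knowing the noise distribution. For non-Gaussian noise, Lapidoth \cite{lapidoth} found the first-order performance of nearest neighbor decoding. Scarlett, Tan, and Durisi \cite{std} found its dispersion, including the case where one designated user is decoded in the presence of interferers. Wang, Bai, Wu, and Zhou \cite{wbwz} brought this analysis to the MAC and the RAC. With $k$ active users of power $P$, blocklength $n$ and error probability $\varepsilon$, their SIC bound \cite[Theorem 5]{wbwz} has the first two terms
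\begin{align}\label{eq:old}
n\rmC\Big(\frac{P}{1+(k-1)P}\Big)-\sqrt{nV}\,Q^{-1}(\varepsilon),
\end{align}
where $\rmC$ is the Gaussian capacity function and $V$ is the dispersion of one user who treats the others as noise.

The analysis behind \eqref{eq:old} requires user 1 to be decoded first, user 2 second, and so on. A prescribed order is natural when users have separate codebooks, as in \cite{ccg,bao}. The RAC decoder of \cite{wbwz}, however, has no prescribed order. Its first search returns whichever codeword is nearest, and any of the $k$ transmitted codewords will do. This leads to the question of the present paper: \emph{how much does SIC gain because the users are anonymous?}

Two lines of earlier work are close to this question. In fading models, SIC decodes the strongest user first, and its performance depends on order statistics of the channel gains. Baiocchi and Razzaque \cite{br} analyzed the resulting first-order sum rate in a threshold model of decoding. In our setting all received powers are equal, and the users differ only through finite blocklength fluctuations. In sparse recovery, SIC is matching pursuit with known coefficients. For orthogonal matching pursuit with Gaussian matrices at high signal-to-noise ratio, Fletcher and Rangan \cite{fr}, improving on \cite{tg}, showed that $n\geq(2+\delta)k\log(M-k)$ suffices for any fixed $\delta>0$. This corresponds to the first term of \eqref{eq:old} for large $k$. The recent second-order analysis of the Gaussian MAC at its corner points \cite{tan} concerns separate codebooks. To our knowledge, \eqref{eq:old} is the best previous second-order result for the decoder studied here.

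\subsection{Main Contributions}

We first show that the error probability of SIC is asymptotically the distribution function of one explicit random variable. To form it, sort the $k$ single-user information densities, add to each a reward for the cancellations that precede it, and take the minimum. The reduction holds for fixed and growing $k$, provided that $n/k$ exceeds every power of $\log n$, the total power is bounded below, and the sub-blocks are not too short. A statistic of the same shape describes the strength of a bundle of threads in the model of Daniels \cite{daniels}. The difficulty here is that every cancellation perturbs the scores of all remaining users, in an order that depends on those scores.

We then evaluate this random variable. For fixed $k\geq2$, we obtain the exact second-order term of the ensemble, which shows that \eqref{eq:old} is never tight. For growing $k$, the second-order term is positive for every fixed $\varepsilon$, and it changes form when $k$ is of order $(n\log n)^{1/3}$. Below this scale, the first search is the bottleneck. Above it, the bottleneck moves to a late stage and the dependence on $\varepsilon$ disappears from our expansion.

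Finally, for Gaussian noise and fixed $k$, we ask whether iteration, backtracking, or better single-user metrics can improve on SIC. We find the exact second-order trade-off between the rate and the number of calls to a single-user decoder. In particular, polynomially many calls are no better to second order than the $k$ calls made by SIC.

We borrow the genie-aided decoding path from \cite{tg,fr}, the Gaussian representation of spherical codewords from \cite{ml,std}, and the change of measure in the last converse from the standard converse method of \cite{ppv}.

\subsection{Organization for the Rest of the Paper}

Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:reduction} proves the reduction, Section~\ref{sec:limits} derives the expansions, and Section~\ref{sec:calls} treats decoders with a limited number of calls. Section~\ref{sec:conclusion} concludes. The Appendix connects our model to the full rateless protocol.

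\section{Problem Formulation}\label{sec:model}

\subsection*{Notation}
Logarithms are natural, $[k]:=\{1,\ldots,k\}$, $\rmC(x):=\frac12\log(1+x)$, and $Q$ is the standard Gaussian tail function. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\one_\calT$ is the indicator vector of a set $\calT$. Order statistics are decreasing: $x_{(1)}\geq\cdots\geq x_{(k)}$. Limits are taken as $n\to\infty$, ``w.h.p.'' means with probability tending to one, and $O_p,o_p$ have their usual meaning. We write $X=\tO(u_n)$ if, for some constant $c$, $|X|\leq u_n(\log n)^c$ w.h.p. For a family of random variables, this notation means that the bounds hold simultaneously.

\subsection{System Model and Code Definition}
Let $k\geq 2$, $P>0$ and $n=m_1+\cdots+m_L$. The codebook consists of $M\geq k$ independent codewords $X^n(1),\ldots,X^n(M)$. Each is a concatenation of $L$ independent sub-blocks, the $l$-th of which is uniform on the sphere of radius $\sqrt{m_lP}$ in $\R^{m_l}$. The case $L=1$ is the spherical codebook. The case $L=k$ is the rateless codebook of \cite{yke,wbwz} at its $k$-th decoding time.

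The messages $W_1,\ldots,W_k$ are a uniformly random tuple of distinct elements of $[M]$. The receiver knows $k$ and observes
\begin{align}
Y^n=\sum_{i=1}^kX^n(W_i)+Z^n.
\end{align}
The codebook, the messages and the noise are independent. The noise is i.i.d.\ from a fixed distribution with second moment $1$ and fourth moment $\xi<\infty$. In all searches below, ties go to the smallest message index.

\begin{definition}\label{def:sic}
For $r=0,\ldots,k-1$, the SIC decoder chooses $\hat W_{r+1}$ to minimize
$\|Y^n-\sum_{j\leq r}X^n(\hat W_j)-X^n(w)\|$
over $w\in[M]\setminus\{\hat W_1,\ldots,\hat W_r\}$.
\end{definition}

The protocol in \cite[Definition 6]{wbwz} also estimates $k$, allows messages to collide, and allows an index to be selected twice. Proposition~\ref{prop:rateless} shows that these differences are negligible when $k\leq n^\alpha$ with $\alpha<1/2$.

\begin{definition}\label{def:calls}
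An $N$-call decoder observes $Y^n$ and has access to the codebook only through at most $N$ calls. In each call, it chooses a measurable metric $f:\R^n\to\R$, which may depend on $Y^n$ and on all earlier answers. It receives the index $w$ and the codeword $X^n(w)$ that maximize $f(X^n(w))$ among the indices not yet returned. At the end, it outputs $k$ of the returned indices.
\end{definition}

Computation between calls is unrestricted. SIC is a $k$-call decoder.

\subsection{Performance Metrics}
An error occurs if the output set differs from $\{W_1,\ldots,W_k\}$. Let $\Pe(M)$ be the error probability of SIC, averaged over the codebook, the messages and the noise. For fixed $\varepsilon\in(0,1)$, let $M^*(\varepsilon)$ be the largest $M$ with $\Pe(M)\leq\varepsilon$. Let $M_N^*(\varepsilon)$ be the largest $M$ for which some $N$-call decoder has average error probability at most $\varepsilon$.

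The parameters $k$, $P$ and $(m_l)$ may depend on $n$. Throughout the paper, we assume that for some constant $c_0\in(0,1]$:
\begin{itemize}
\item[(A1)] $kP\geq c_0$;
\item[(A2)] $m_l\geq c_0n/k$ for all $l$;
\item[(A3)] $n/k$ grows faster than every power of $\log n$.
\end{itemize}
Assumption (A1) allows both fixed power per user and fixed total power. Assumption (A2) holds for $L=1$. It also holds for the rateless code with fixed $P$ when the $t$-th decoding time is proportional to $1/\rmC(P/(1+(t-1)P))$, as the first term of \eqref{eq:old} suggests.

\section{Main Results and Discussions}\label{sec:results}

\subsection{Preliminaries}
Define
\begin{align}
\nu:=\frac1P,\qquad \kappa:=k+\nu,\qquad b:=\frac n\kappa,\qquad
\rmC_k:=\rmC\Big(\frac{P}{1+(k-1)P}\Big)=\frac12\log\frac{\kappa}{\kappa-1}.
\end{align}
By (A1), $\kappa$ is of order $k$. The payload $n\rmC_k$ is of order $b$. The mismatched information density of user $i$, with all other users treated as noise, is
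\begin{align}
\imath_i:=n\rmC_k+\frac{\|Y^n\|^2}{2(1+kP)}-\frac{\|Y^n-X^n(W_i)\|^2}{2(1+(k-1)P)}.
\end{align}
Our central quantity is
\begin{align}\label{eq:J}
J:=\min_{0\leq r<k}\Big\{\imath_{(r+1)}+\frac{nr}{2\kappa(\kappa-1)}\Big\}.
\end{align}
We also need
\begin{align}
V:=\frac{4\kappa(\kappa-1)(\kappa-2)+2k(k-1)+4k\nu+(\xi-1)\nu^2}{4\kappa^2(\kappa-1)^2},\qquad
V_0:=\frac{\kappa-2}{(\kappa-1)^2}.
\end{align}
Expanding the numerator shows that $V$ is the dispersion $V_{\rm rs}(k,1,P)$ of \cite{wbwz} that appears in \eqref{eq:old}. Let $(S_1,\ldots,S_k)$ be a centered Gaussian vector with variances $V$ and pairwise covariances $V-V_0$, and put
\begin{align}
F(x):=\Pr\Big\{\max_{i\in[k]}S_i\leq x\Big\}.
\end{align}
Section~\ref{sec:fixed} shows that this vector is nondegenerate, so $F$ is continuous and strictly increasing.

\subsection{Reduction to Order Statistics}

\begin{theorem}\label{thm:reduction}
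Under (A1)--(A3), $\Pe(M)$ is nondecreasing in $M$, and there is a constant $c$ such that, with $t_n:=b^{1/3}(\log n)^c$ and uniformly over $M\geq2k$,
\begin{align}
\Pr\{J\leq\log M-t_n\}-o(1)\leq\Pe(M)\leq\Pr\{J\leq\log M+t_n\}+o(1).
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:reduction}. The two terms in \eqref{eq:J} compete. After $r$ cancellations the interference is weaker, but the $r$ most favorable users have been used up. By (A3), $t_n=o(\sqrt{b/\log n})$, which is below every scale that appears in the following results.

\subsection{Fixed Number of Users}

\begin{theorem}\label{thm:fixed}
For fixed $k\geq2$ and $P>0$, under (A2),
\begin{align}
\log M^*(\varepsilon)=n\rmC_k+\sqrt n\,F^{-1}(\varepsilon)+o(\sqrt n).
\end{align}
Moreover, $F^{-1}(\varepsilon)>-\sqrt V Q^{-1}(\varepsilon)$ for every $\varepsilon\in(0,1)$.
\end{theorem}

The proof is in Section~\ref{sec:fixed}. The improvement over \eqref{eq:old} can be most of the second-order penalty. Take $k=3$, $P=3$ and $\xi=3$, as in the numerical example of \cite{wbwz}. Then $V\approx0.2385$, $V_0=12/49$, and the Gaussian orthant formula gives
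\begin{align}
F(0)=\frac18+\frac3{4\pi}\arcsin\Big(1-\frac{V_0}V\Big)\approx0.119.
\end{align}
Thus the second-order term is already positive at $\varepsilon=0.12$, whereas it is negative in \eqref{eq:old} for all $\varepsilon<1/2$. At $\varepsilon=0.1$, the coefficient of $\sqrt n$ is about $-0.03$, compared with $-0.63$ in \eqref{eq:old}.

\subsection{Growing Number of Users}
Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of unit rate. For $\theta>0$, let $x_\theta(\varepsilon)$ be the $\varepsilon$-quantile of
\begin{align}
\Xi_\theta:=\min_{r\geq1}\{\theta(r-1)-\log\Gamma_r\}.
\end{align}

\begin{theorem}\label{thm:growing}
Assume (A1)--(A3) and $k\to\infty$, and let $\theta_n:=\sqrt{n\log k/(2\kappa^3)}$.
\begin{itemize}
\item Case (i): if $\theta_n\to\infty$, then
\begin{align}
\log M^*(\varepsilon)=n\rmC_k+\sqrt b\,Q^{-1}\Big(\frac1k\Big)-\sqrt{\frac b{2\log k}}\Big(\log\log\frac1\varepsilon+o(1)\Big).
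\end{align}
\item Case (ii): if $\theta_n\to\theta\in(0,\infty)$, then
\begin{align}
\log M^*(\varepsilon)=n\rmC_k+\sqrt b\,Q^{-1}\Big(\frac1k\Big)+\sqrt{\frac b{2\log k}}\big(x_\theta(\varepsilon)+o(1)\big).
\end{align}
\item Case (iii): if $\theta_n\to0$, then
\begin{align}
\log M^*(\varepsilon)=n\rmC_k+\sqrt{b\log\frac{e^2bk^2}{8\pi\kappa^2}}+o\bigg(\sqrt{\frac b{\log b}}\bigg).
\end{align}
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:alpha}
Fix $P>0$ and $\alpha\in(0,1)$. If $k=n^{\alpha+o(1)}$ and (A2) holds, then for every $\varepsilon\in(0,1)$,
\begin{align}
\log M^*(\varepsilon)=n\rmC_k+(1+o(1))\sqrt{\min\{2\alpha,1-\alpha\}\,\frac nk\log n}.
\end{align}
\end{corollary}

Both results are proved in Section~\ref{sec:growing}. The parameter $\theta_n$ compares the reward for one cancellation with the spacing between the largest information densities. In case (i), the minimum in \eqref{eq:J} is attained at $r=0$ w.h.p., so one favorable user starts a cascade that decodes everyone. In case (ii), the cascade can stall at any of the first few stages. In case (iii), the minimizing stage tends to infinity. Many favorable users are then needed, and their number concentrates, which removes $\varepsilon$ from the expansion. The fourth moment $\xi$ does not appear in any of the three cases.

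\subsection{Comparison with Other Decoders Built from Single-User Searches}

\begin{theorem}\label{thm:calls}
Let the noise be standard Gaussian, fix $k\geq2$ and $P>0$, and assume (A2). If $N\geq k$ and $(\log N)/\sqrt n\to\tau\in[0,\infty)$, then
\begin{align}
\log M_N^*(\varepsilon)=n\rmC_k+\sqrt n\,\big(F^{-1}(\varepsilon)+\tau\big)+o(\sqrt n).
\end{align}
The converse holds even if the decoder is only required to recover at least one transmitted message.
\end{theorem}

The proof is in Section~\ref{sec:calls}. JNN decoding achieves the larger first-order rate $\rmC(kP)/k$ \cite{yke,wbwz}. Theorem~\ref{thm:calls} shows that, for this ensemble and Gaussian noise, no scheme with $e^{O(\sqrt n)}$ single-user searches closes any part of that first-order gap.

\subsection{Unknown User Activity}
In the rateless protocol of \cite[Definition 6]{wbwz}, messages are independent and uniform. The receiver stops at the first decoding time $n_t$ for which $|\|Y^{n_t}\|^2/n_t-(1+tP)|\leq\lambda_t$. It then runs $t$ stages of SIC, each over the whole codebook.

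\begin{proposition}\label{prop:rateless}
Let $L=k$, $n_t=m_1+\cdots+m_t$ and $\lambda_t=P/2$. Assume (A1), (A2), and $k\leq n^\alpha$ for a fixed $\alpha<1/2$. With $k$ active users, the error probability of the rateless protocol differs from $\Pe(M)$ by at most $k^2/M+o(1)$, uniformly in $M\geq k$.
\end{proposition}

The proof is in the Appendix. Since $\log M^*(\varepsilon)$ is of order $b$, the term $k^2/M$ vanishes at the relevant codebook sizes. Hence, in this range of $k$, Theorems~\ref{thm:fixed} and~\ref{thm:growing} also describe the rateless protocol. The range includes the transition and both of its sides.

\section{Proof of the Reduction (Theorem~\ref{thm:reduction})}\label{sec:reduction}

\subsection{Lemmas}
Divide all signals by $\sqrt{nP}$. Write $U_i$, $Z$ and $Y=\sum_iU_i+Z$ for the scaled versions of $X^n(W_i)$, $Z^n$ and $Y^n$. Then $\E\|Z\|^2=\nu$, and the $U_i$ are independent unit vectors, uniform on
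\begin{align}
\calS:=\{u\in\R^n:\|u^{(l)}\|^2=w_l\text{ for all }l\},\qquad w_l:=m_l/n,
\end{align}
where $u^{(l)}$ is the $l$-th sub-block. The covariance matrix of $U_i$ is $1/n$ times the identity. Put
\begin{align}
I(\rho):=-\tfrac12\log(1-\rho^2),\qquad n':=n\Big(1-\frac2{\min_lm_l}\Big),\qquad \omega(v):=\sum_l\sqrt{w_l}\,\|v^{(l)}\|.
\end{align}
By (A2), $L=O(k)$ and $n-n'=O(k)$. We take $n$ large enough that all $m_l\geq4$. For a unit vector $v$, we have $2(1-\omega(v))=\operatorname{dist}(v,\calS)^2$. Suprema over $\rho$ are over $[0,1)$.

The first lemma bounds the probability that an unsent codeword wins a search. It avoids a loss of $\log n$ per sub-block in the exponent, which would be too large when $k$ grows.

\begin{lemma}\label{lem:tail}
Let $U$ be uniform on $\calS$ and let $\|v\|=1$. For $t\in\R$,
\begin{align}\label{eq:mgf}
\sup_\rho\{|t|\omega(v)\rho-nI(\rho)\}\leq\log\E e^{t\ip Uv}\leq\sup_\rho\{|t|\rho-n'I(\rho)\}.
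\end{align}
For $0\leq x<1$,
\begin{align}
\Pr\{\ip Uv\geq x\}&\leq e^{-n'I(x)}\leq e^{-n'x^2/2},\label{eq:upper}\\
\Pr\{\ip Uv\geq x\}&\geq\frac1{2n}\exp\Big(-nI\Big(\frac{x+1/n}{\omega(v)}\Big)\Big)\quad\text{if }x+1/n<\omega(v).\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
For $t\geq0$, let $\psi_m(t):=\sup_\rho\{t\rho-mI(\rho)\}$. Its derivative is the maximizer, namely $t/(m/2+\sqrt{t^2+m^2/4})$. Let $\Lambda_m$ be the log moment generating function of one coordinate of a uniform unit vector in $\R^m$. Then $\Lambda_m'(t)$ is the ratio of the modified Bessel functions of orders $m/2$ and $m/2-1$. By Amos \cite{amos}, for $j\geq0$ the ratio of orders $j+1$ and $j$ lies between $t/(j+1+\sqrt{t^2+(j+1)^2})$ and $t/(j+\sqrt{t^2+j^2})$. Integration gives $\psi_m\leq\Lambda_m\leq\psi_{m-2}$.

Now $\log\E e^{t\ip Uv}=\sum_l\Lambda_{m_l}(|t|\sqrt{w_l}\|v^{(l)}\|)$. Using the same $\rho$ in every $\psi_{m_l}$ gives the lower bound in \eqref{eq:mgf}. For the upper bound, note that $m_l-2\geq n'w_l$. Given $\rho_1,\ldots,\rho_L$, set $\rho^2=\sum_lw_l\rho_l^2$. The Cauchy--Schwarz inequality gives $\sum_l\sqrt{w_l}\rho_l\|v^{(l)}\|\leq\rho$, and convexity of $I$ in $\rho^2$ gives $\sum_lw_lI(\rho_l)\geq I(\rho)$. This proves \eqref{eq:mgf}. The Chernoff bound with $t=n'I'(x)$ yields \eqref{eq:upper}.

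The density $f$ of $\ip Uv$ is a convolution of rescaled densities proportional to $(1-y^2)^{(m_l-3)/2}$. It is therefore log-concave, with support $[-\omega(v),\omega(v)]\subseteq[-1,1]$. For $0\leq x<\omega(v)$, log-concavity provides $t$ with $f(y)\leq f(x)e^{-t(y-x)}$ for all $y$. Hence $\E e^{t\ip Uv}\leq2f(x)e^{tx}$. Taking $\rho=x/\omega(v)$ in \eqref{eq:mgf} gives $f(x)\geq\frac12e^{-nI(x/\omega(v))}$. Integrating over an interval of length $1/n$ proves \eqref{eq:lower}.
\end{proof}

Let $\bH$ be the $k\times k$ matrix with zero diagonal and entries $H_{ij}=\ip{U_i}{U_j}$ for $i\neq j$. Let $\bH_\calT$ be its principal submatrix on $\calT$. Define
\begin{align}
h_i:=\ip{U_i}Z,\qquad\sigma_i:=\ip{U_i}{Y-U_i},\qquad\Delta:=\|Y\|^2-\kappa,\qquad Y_\calD:=Y-\sum_{i\in\calD}U_i.
\end{align}
Since $\|Y-U_i\|^2=\kappa-1+\Delta-2\sigma_i$, we have the exact identity
\begin{align}\label{eq:density}
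\imath_i=n\rmC_k+\frac n{\kappa-1}\Big(\sigma_i-\frac\Delta{2\kappa}\Big).
\end{align}
The next lemma holds for all subsets at once, so it applies to sets chosen by the decoder.

\begin{lemma}\label{lem:geometry}
The following estimates hold.
\begin{itemize}
\item[(a)] $\|\bH_\calT\|=\tO(\sqrt{|\calT|/n})$ for all $\calT\subseteq[k]$. In particular, $\|\bH\|=\tO(b^{-1/2})$.
\item[(b)] $\E\Delta^2=O(\kappa^2/n)$, $\|Z\|^2=\nu(1+O_p(n^{-1/2}))$, and $\sigma_i,h_i=\tO(b^{-1/2})$ for all $i$.
\item[(c)] $1-\omega(Y_\calD/\|Y_\calD\|)=\tO(1/b)$ for all $\calD$ with $|\calD|\leq k/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use \cite[Theorem 5.58]{vershynin}. It states that if an $n\times j$ matrix, $j\leq n$, has independent isotropic sub-Gaussian columns of norm $\sqrt n$, then all its singular values are within $c_1\sqrt j+t$ of $\sqrt n$ with probability at least $1-2e^{-c_2t^2}$. The constants depend only on the sub-Gaussian norm. By \eqref{eq:upper}, the theorem applies to the columns $\sqrt nU_i$ with absolute constants. Take $t=\sqrt j\log n$, which is $o(\sqrt n)$ by (A3). A union bound over $j$ and the at most $n^j$ sets of size $j$ proves (a).

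(b) The variables $H_{ij}$ ($i<j$), $h_i$ and $\|Z\|^2-\nu$ are centered and uncorrelated. Their variances are
\begin{align}\label{eq:variances}
1/n,\qquad\nu/n,\qquad(\xi-1)\nu^2/n,
\end{align}
respectively. Also, $\Delta=2\sum_{i<j}H_{ij}+2\sum_ih_i+\|Z\|^2-\nu$. This proves the first two claims. For the others, apply \eqref{eq:upper} conditionally on $Y-U_i$ or on $Z$, take a union bound over $i$, and use $\|Y-U_i\|\leq\|Y\|+1=O_p(\sqrt\kappa)$ and $\|Z\|=O_p(\sqrt\kappa)$.

(c) We use the inequality $(\sqrt x-\sqrt y)^2\leq(x-y)^2/y$ in each sub-block. Let $Z'$ be a point of $\sqrt\nu\,\calS$ nearest to $Z$. Then $\E\|Z-Z'\|^2\leq(\xi-1)\nu L/n=O(\kappa/b)$.

Condition on $Z'$, fix $\calD$ with $|\calD|=r$, and let $f_\calD$ be the distance from $Z'+\sum_{i\notin\calD}U_i$ to $\sqrt{\kappa-r}\,\calS$. The squared norm of the $l$-th sub-block of this vector has mean $(\kappa-r)w_l$ and variance at most $2(\kappa-r)^2w_l/n$. Hence $\E f_\calD^2\leq2\kappa L/n=O(\kappa/b)$.

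The manifold $\calS^k$ has Ricci curvature at least $\min_l(m_l-2)/w_l\geq n/2$. On such a manifold, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-nt^2/4}$ \cite[Chapter 2]{ledoux}. Our $f_\calD$ is $\sqrt k$-Lipschitz, so it exceeds its mean by $k\sqrt{(\log n)/n}$ with probability at most $n^{-k/4}$. A union bound over the $2^k$ sets gives
\begin{align}
\operatorname{dist}\big(Y_\calD,\sqrt{\kappa-|\calD|}\,\calS\big)=\tO\big(\sqrt{\kappa/b}\big).
\end{align}
If $|\calD|\leq k/2$, then $Y_\calD/\sqrt{\kappa-|\calD|}$ is within $\tO(b^{-1/2})$ of $\calS$. Normalizing it to unit length at most doubles this distance, which proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

Consider a genie that runs SIC on the transmitted codewords only. Let $\pi_0,\ldots,\pi_{k-1}$ be the users in the order that it removes them. Put $\calD_r:=\{\pi_0,\ldots,\pi_{r-1}\}$ and $Y_r:=Y_{\calD_r}$. All codewords have the same norm, so $\pi_r$ maximizes $\ip{U_i}{Y_r}$ over $i\notin\calD_r$. Define
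\begin{align}
s_r:=\ip{U_{\pi_r}}{Y_r}-1,\qquad\rho_r:=\frac{1+s_r}{\|Y_r\|},\qquad A_r:=s_r+\frac r{2\kappa},\qquad B_r:=\sigma_{(r+1)}+\frac r{2\kappa}.
\end{align}
Let $\rho_*$, $A_*$ and $B_*$ be the minima of the last three sequences over $0\leq r<k$.

\subsubsection{Step 1: locating the bottleneck}
The maximum over the remaining users is at least their average. Thus, by Lemma~\ref{lem:geometry},
\begin{align}
s_r&\geq\frac1{k-r}\Big(\one_{\calD_r^c}^{\mathrm T}\bH\one_{\calD_r^c}+\sum_{i\notin\calD_r}h_i\Big)=\tO(b^{-1/2}),\\
\|Y_r\|^2&=k-r+\one_{\calD_r^c}^{\mathrm T}\bH\one_{\calD_r^c}+2\sum_{i\notin\calD_r}h_i+\|Z\|^2=(\kappa-r)\big(1+\tO(b^{-1/2})\big).
\end{align}
So there is a deterministic $\delta_n=b^{-1/2}(\log n)^c\to0$, with $c\geq0$, such that w.h.p., for all $r$ and $i$,
\begin{align}\label{eq:crude}
s_r\geq-\delta_n,\qquad|\sigma_i|\leq\delta_n,\qquad\Big|\frac{\|Y_r\|^2}{\kappa-r}-1\Big|\leq\delta_n.
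\end{align}
We work on this event and set $R:=7\kappa\delta_n=o(k)$. Note that $s_0=\sigma_{(1)}$. For $r>R$ and large $n$,
\begin{align}
\frac{\rho_r^2}{\rho_0^2}\geq\frac\kappa{\kappa-r}\Big(\frac{1-\delta_n}{1+\delta_n}\Big)^3>1,\qquad\min\{A_r,B_r\}>\delta_n\geq A_0=B_0.
\end{align}
Hence all three minima are attained at stages $r\leq R$, and $|A_*|,|B_*|\leq\delta_n$. For $r\leq R$, we have the sharper estimate
\begin{align}
\|Y_r\|^2=\kappa+\Delta-r-2\sum_{i\in\calD_r}\sigma_i+\one_{\calD_r}^{\mathrm T}\bH\one_{\calD_r}=\kappa+\Delta-r+\tO(\kappa/b).
\end{align}
Consequently, for every $r\leq R$ with $s_r\leq3\delta_n$,
\begin{align}\label{eq:expand}
\sqrt\kappa\,\rho_r=1+A_r-\frac\Delta{2\kappa}+\tO(1/b).
\end{align}
At a minimizer of $A_r$, we have $s_r\leq A_*\leq\delta_n$. At a minimizer of $\rho_r$, we have $1+s_r\leq(1+s_0)\|Y_r\|/\|Y_0\|\leq1+3\delta_n$. Evaluating \eqref{eq:expand} at both minimizers gives
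\begin{align}\label{eq:rhoA}
\sqrt\kappa\,\rho_*=1+A_*-\frac\Delta{2\kappa}+\tO(1/b).
\end{align}

\subsubsection{Step 2: replacing the adaptive order by the initial ranking}
We show that
\begin{align}\label{eq:AB}
A_*=B_*+\tO(b^{-2/3}).
\end{align}
If $R<1$, then $A_*=A_0=B_0=B_*$. Otherwise, let $q:=\lceil\kappa b^{-2/3}\rceil$. For $r\leq R$ and large $n$, we have $r+q\leq3R\leq k$. Since $n=\kappa b$,
\begin{align}\label{eq:balance}
\frac{q-1}{2\kappa}\leq b^{-2/3},\qquad\frac R{\sqrt{qn}}=\tO(b^{-2/3}).
\end{align}

For the lower bound, let $r$ minimize $A_r$. Among the $r+q$ users with the largest $\sigma_i$, choose a set $\calG$ of $q$ users outside $\calD_r$. For $i\in\calG$, we have $\ip{U_i}{Y_r}-1=\sigma_i-\sum_{j\in\calD_r}H_{ij}$. Averaging over $\calG$ and using Lemma~\ref{lem:geometry}(a),
\begin{align}
s_r\geq\sigma_{(r+q)}-\frac1q\big|\one_\calG^{\mathrm T}\bH\one_{\calD_r}\big|
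\geq\sigma_{(r+q)}-\sqrt{\frac rq}\,\|\bH_{\calG\cup\calD_r}\|
=\sigma_{(r+q)}-\tO\Big(\frac R{\sqrt{qn}}\Big).
\end{align}
By \eqref{eq:balance}, $A_*\geq B_{r+q-1}-\tO(b^{-2/3})\geq B_*-\tO(b^{-2/3})$.

For the upper bound, let $r$ minimize $B_r$. For $0\leq j<r+q$, write
\begin{align}
s_j=\sigma_{\pi_j}-p_j,\qquad p_j:=\sum_{i<j}H_{\pi_j\pi_i}.
\end{align}
Then $p=\mathbf T\one$, where $\mathbf T$ is the strictly lower triangular part of $\bH_{\calD_{r+q}}$, arranged in decoding order. We bound $\mathbf T$ by the standard dyadic argument. Repeated bisection of the index set writes $\mathbf T$ as a sum of at most $\lceil\log_2k\rceil$ matrices. Each consists of submatrices of $\bH_{\calD_{r+q}}$ on disjoint rows and disjoint columns, and so has norm at most $\|\bH_{\calD_{r+q}}\|$. Thus $\|\mathbf T\|=\tO(\sqrt{R/n})$ and $\|p\|=\tO(R/\sqrt n)$.

At most $r$ users have $\sigma_i>\sigma_{(r+1)}$, so at least $q$ stages $j<r+q$ have $\sigma_{\pi_j}\leq\sigma_{(r+1)}$. One of these stages has $|p_j|\leq\|p\|/\sqrt q$. For that stage,
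\begin{align}
A_*\leq A_j\leq\sigma_{(r+1)}+\frac{r+q-1}{2\kappa}+\frac{\|p\|}{\sqrt q}\leq B_*+\tO(b^{-2/3}).
\end{align}
This proves \eqref{eq:AB}.

\subsubsection{Step 3: including the unsent codewords}
Uniformly in $\kappa\geq2$, as $y\to0$,
\begin{align}\label{eq:taylor}
nI\Big(\frac{1+y}{\sqrt\kappa}\Big)=n\rmC_k+\frac{ny}{\kappa-1}+O(by^2).
\end{align}
By \eqref{eq:density}, $J=n\rmC_k+\frac n{\kappa-1}(B_*-\frac\Delta{2\kappa})$. Combining this with \eqref{eq:rhoA}, \eqref{eq:AB} and \eqref{eq:taylor} gives
\begin{align}\label{eq:IJ}
nI(\rho_*)=J+\tO(b^{1/3}).
\end{align}

SIC succeeds exactly when it follows the genie at every stage. Condition on the messages, the transmitted codewords and the noise. Let $\mu$ be the conditional probability that an independent codeword $U$ satisfies $\ip U{Y_r}\geq\rho_r\|Y_r\|$ for some $r$. The $M-k$ unsent codewords are conditionally i.i.d., and ties involving them have probability zero. Hence
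\begin{align}\label{eq:exact}
\Pe(M)=1-\E\big[(1-\mu)^{M-k}\big],
\end{align}
which is nondecreasing in $M$.

By \eqref{eq:upper}, $\mu\leq ke^{-n'I(\rho_*)}$, and $(n-n')I(\rho_*)=O(1)$ w.h.p. For a lower bound on $\mu$, apply \eqref{eq:lower} at a stage $r\leq R\leq k/2$ with $\rho_r=\rho_*$. Lemma~\ref{lem:geometry}(c) gives
\begin{align}
\frac{\rho_*+1/n}{\omega(Y_r/\|Y_r\|)}=\rho_*\big(1+\tO(1/b)\big),
\end{align}
and by \eqref{eq:taylor} this perturbation changes $nI$ by $\tO(1)$. Together with \eqref{eq:IJ}, the two bounds show that $-\log\mu=J+\tO(b^{1/3})$.

If $M\mu\leq1/n$, the conditional error probability is at most $1/n$. If $M\mu\geq n$ and $M\geq2k$, it is at least $1-e^{-n/2}$. Theorem~\ref{thm:reduction} now follows from \eqref{eq:exact}.\hfill$\square$

\section{Proof of Second-Order Asymptotics (Theorems~\ref{thm:fixed} and~\ref{thm:growing})}\label{sec:limits}

\subsection{Preliminaries}
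Suppose that $(J-u_n)/v_n$ converges in distribution, where $u_n$ is of order $b$, $v_n=o(b)$ and $t_n=o(v_n)$. Suppose also that the limiting distribution function is below $\varepsilon$ to the left of $x$ and above $\varepsilon$ to the right of $x$. Theorem~\ref{thm:reduction} then gives
\begin{align}\label{eq:quantile}
\log M^*(\varepsilon)=u_n+v_n(x+o(1)).
\end{align}
It therefore remains to find the limit laws of $J$.

Let $\zeta_{il}>0$ be independent of each other and of everything else, with $m_l\zeta_{il}^2$ chi-squared with $m_l$ degrees of freedom. Define $G_i$ by $G_i^{(l)}:=\zeta_{il}U_i^{(l)}$. The $G_i$ are independent vectors with i.i.d.\ $\mathcal N(0,1/n)$ entries. Chi-squared moment and tail bounds, together with (A2), give
\begin{align}\label{eq:radii}
\E(\zeta_{il}-1)^2\leq\frac2{m_l},\qquad\E\|G_i-U_i\|^2\leq\frac{2L}n,\qquad\max_{i,l}|\zeta_{il}-1|=\tO(b^{-1/2}).
\end{align}

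\subsection{Proof of Theorem~\ref{thm:fixed} (Fixed Number of Users)}\label{sec:fixed}
Here $L$ is bounded, and $R<1$ for large $n$. Thus $J=\max_i\imath_i$ w.h.p. By \eqref{eq:radii} and independence, the differences $H_{ij}-\ip{G_i}{G_j}$ and $h_i-\ip{G_i}Z$ have second moments $O(n^{-2})$. The variables $\ip{G_i}{G_j}$, $\ip{G_i}Z$ and $\|Z\|^2-\nu$ form an average of $n$ i.i.d.\ centered vectors with finite covariance. By the central limit theorem,
\begin{align}
\sqrt n\,\big((H_{ij})_{i<j},\,(h_i)_i,\,\|Z\|^2-\nu\big)
\end{align}
converges to a Gaussian vector with independent entries, whose variances are $n$ times those in \eqref{eq:variances}.

Since $\sigma_i=\sum_jH_{ij}+h_i$, for $i\neq j$ we have
\begin{align}
&n\E\sigma_i^2=\kappa-1,\qquad n\E\sigma_i\sigma_j=1,\qquad n\E\sigma_i\Delta=2(\kappa-1),\\
&n\E\Delta^2=2k(k-1)+4k\nu+(\xi-1)\nu^2.
\end{align}
Substitution in \eqref{eq:density} shows that $((\imath_i-n\rmC_k)/\sqrt n)_i$ converges to $(S_i)_i$.

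On the orthogonal complement of $\one$, the covariance matrix of $(S_i)_i$ has the eigenvalue $V_0>0$. The variance of $\sum_iS_i$ is also positive, because $H_{12}$ has the coefficient $2-k/\kappa\neq0$ in $\sum_i(\sigma_i-\Delta/(2\kappa))$. So the vector is nondegenerate. In particular, $F$ is continuous and strictly increasing, and $F(x)<\Pr\{S_1\leq x\}$ for all $x$. Both claims follow, the first by \eqref{eq:quantile}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:growing} and Corollary~\ref{cor:alpha} (Growing Number of Users)}\label{sec:growing}
Put $a:=\sqrt{2\log k}$, $\beta:=Q^{-1}(1/k)$ and $\eta:=\sqrt b/(2\kappa)$, so that $\theta_n=a\eta$.

\subsubsection{Step 1: coupling with independent Gaussian variables}
Let $Y':=\sum_jG_j+Z$ and $\sigma_i':=\ip{G_i}{Y'-G_i}$. Then
\begin{align}\label{eq:couple}
\sigma_i'-\sigma_i=\ip{G_i-U_i}{Y-U_i}+\Big\langle G_i,\sum_{j\neq i}(G_j-U_j)\Big\rangle.
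\end{align}
The first term is the inner product of $U_i$ with the independent vector whose sub-blocks are $(\zeta_{il}-1)(Y-U_i)^{(l)}$. The second is the inner product of $G_i$ with an independent vector. Both independent vectors have norm $\tO(\sqrt{\kappa/b})$ for all $i$. This follows from \eqref{eq:radii}, using $\E\|\sum_j(G_j-U_j)\|^2\leq2kL/n$ for the second one. Sub-Gaussian tail bounds now show that \eqref{eq:couple} is $\tO(1/b)$ for all $i$.

Let $\bar G:=\frac1k\sum_iG_i$. The vectors $G_i-\bar G$ are jointly independent of $Y'$. Take an independent $\bar g\sim\mathcal N(0,1/k)$. Then
\begin{align}
g_i:=\sqrt n\,\frac{\ip{G_i-\bar G}{Y'}}{\|Y'\|}+\bar g,\qquad i\in[k],
\end{align}
are i.i.d.\ standard Gaussian, and
\begin{align}
\sigma_i'=\frac{\|Y'\|}{\sqrt n}(g_i-\bar g)+\ip{\bar G}{Y'}-\|G_i\|^2.
\end{align}
Variance calculations and (A1) give $\|Y'\|^2=\kappa(1+O_p(n^{-1/2}))$ and $\ip{\bar G}{Y'}=1+O_p(n^{-1/2})$. Also, $\max_i|\|G_i\|^2-1|=O_p(a/\sqrt n)$, and $\max_i|g_i|\leq2a$ w.h.p. Therefore
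\begin{align}
\max_i|\sqrt b\,\sigma_i-g_i|=O_p(a/\sqrt k)+\tO(b^{-1/2})=o_p(1/a).
\end{align}
Finally, $\sqrt b\,\Delta/\kappa=O_p(k^{-1/2})$ and $n/(\kappa-1)=b(1+O(1/k))$. By \eqref{eq:J} and \eqref{eq:density},
\begin{align}\label{eq:JT}
J=n\rmC_k+\sqrt b\,\big(T+o_p(1/a)\big),\qquad T:=\min_{1\leq r\leq k}\{g_{(r)}+\eta(r-1)\}.
\end{align}

\subsubsection{Step 2: cases (i) and (ii)}
For fixed $r_0$, the vector $(a(g_{(r)}-\beta))_{r\leq r_0}$ converges in distribution to $(-\log\Gamma_r)_{r\leq r_0}$ \cite[Chapters 1--2]{llr}. We must show that large $r$ do not contribute to
\begin{align}\label{eq:aT}
a(T-\beta)=\min_{1\leq r\leq k}\{a(g_{(r)}-\beta)+\theta_n(r-1)\}.
\end{align}

Fix $K\geq1$. Since $\E Q(g_{(r)})=r/(k+1)$, Markov's inequality shows that, with probability at least $1-2/K$, $kQ(g_{(r)})\leq Kr^3$ for all $r$. On this event, for $r\leq k^{1/8}$ and large $k$, we have $g_{(r)}\geq Q^{-1}(k^{-1/2})\geq a/2$. Since $-(\log Q)'(x)\geq x$ and $Q(\beta)=1/k$, it follows that
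\begin{align}
a(g_{(r)}-\beta)\geq-2\log(Kr^3).
\end{align}
For $r>k^{1/8}$, we use $a(g_{(r)}-\beta)\geq-3a^2=-6\log k$, which holds w.h.p. Since $\theta_n$ is bounded away from zero, the minimum of the terms with $r>r_0$ in \eqref{eq:aT} exceeds any given constant once $r_0$ and $n$ are large. The term with $r=1$ is tight. Letting $K\to\infty$, we conclude that $a(T-\beta)$ converges in distribution to $\Xi_\theta$ in case (ii), and to $-\log\Gamma_1$ in case (i).

The $\varepsilon$-quantile of $-\log\Gamma_1$ is $-\log\log(1/\varepsilon)$. The variable $\Xi_\theta$ has no atoms, because its minimum is attained almost surely and each $\Gamma_r$ has a density. It also has full support. Indeed, given any value of $\Gamma_1$, there is positive probability that $\Gamma_{r+1}-\Gamma_r\leq\Gamma_1(e^{\theta r}-e^{\theta(r-1)})$ for all $r\geq1$, and then $\Xi_\theta=-\log\Gamma_1$. Cases (i) and (ii) now follow from \eqref{eq:quantile} and \eqref{eq:JT}.

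\subsubsection{Step 3: case (iii)}
The number $k\eta$ is of order $\sqrt b$. Define $x_*>0$ by $k\eta\,e^{-x_*^2/2}=\sqrt{2\pi}$, so that $x_*^2=\log b+O(1)$. Since $\eta\to0$, we have $x_*\leq a$ for large $n$, and hence $\eta x_*\leq\theta_n\to0$.

Let $D(x):=|\{i:g_i>x\}|$. Then $T=\min_{x\geq g_{(k)}}\{x+\eta D(x)\}$. Substituting $x=x_*+y/x_*$ gives
\begin{align}
x_*(T-x_*)=\min_{y\geq x_*(g_{(k)}-x_*)}\{y+\Phi(y)\},\qquad\Phi(y):=\eta x_*D(x_*+y/x_*).
\end{align}
For fixed $y$, the Gaussian tail asymptotics give $\E\Phi(y)\to e^{-y}$. The variance of $\Phi(y)$ is at most $\eta x_*\E\Phi(y)$. Since $\Phi$ is monotone, $\Phi(y)\to e^{-y}$ in probability, uniformly on $[-8,2]$. This interval lies in the range of minimization w.h.p., and the minimum of $y+e^{-y}$ on it is $1$, attained at $y=0$. It remains to show that $y+\Phi(y)\geq2$ on the rest of the range w.h.p. This is immediate for $y>2$.

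For integers $0\leq j\leq j_*:=\lfloor x_*^2/2\rfloor$, the inequality $-(\log Q)'(x)\geq x$ gives $\E\Phi(-j)\geq e^{j/2}\E\Phi(0)\geq e^{j/2}/2$. By Chebyshev's inequality,
\begin{align}
\sum_{j=0}^{j_*}\Pr\{\Phi(-j)<e^{j/2}/4\}\leq\sum_{j\geq0}8\eta x_*e^{-j/2}\to0.
\end{align}
So w.h.p., for $8\leq j\leq j_*$ and $y\in[-j-1,-j]$, we have $y+\Phi(y)\geq-j-1+e^{j/2}/4\geq2$. For $y\leq-j_*$, we have $\Phi(y)\geq e^{j_*/2}/4$, which is of order $b^{1/4}$. On the other hand, $y\geq x_*(g_{(k)}-x_*)\geq-6\log k$ w.h.p. By (A3), $y+\Phi(y)\geq2$ here too.

We conclude that
\begin{align}
T=x_*+\frac{1+o_p(1)}{x_*}=\sqrt{x_*^2+2}+o_p(1/x_*),\qquad x_*^2+2=\log\frac{e^2bk^2}{8\pi\kappa^2}.
\end{align}
Since $x_*\leq a$, case (iii) follows from \eqref{eq:quantile} and \eqref{eq:JT}.

For Corollary~\ref{cor:alpha}, note that $b\sim n/k$, $\beta^2\sim2\alpha\log n$ and $\log b\sim(1-\alpha)\log n$. Case (i) applies if $\alpha<1/3$, and case (iii) applies if $\alpha>1/3$. If $\alpha=1/3$, every subsequence has a further subsequence that falls under one of the three cases, and all three give the same leading correction.\hfill$\square$

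\section{Proof of the Trade-off for $N$-Call Decoders (Theorem~\ref{thm:calls})}\label{sec:calls}

\subsection{Preliminaries}
Let $\varphi_s$ be the density on $\R^n$ with i.i.d.\ $\mathcal N(0,s/n)$ coordinates. Then $Z$ has density $\varphi_\nu$, and $e^{\imath_i}=\varphi_{\kappa-1}(Y-U_i)/\varphi_\kappa(Y)$. We need a density bound of the kind used in \cite{ml,yke}: there is a constant $K$, independent of $n$, such that
\begin{align}\label{eq:ratio}
\E\varphi_s(y-U)\leq K\varphi_{s+1}(y)\qquad\text{for all }y\in\R^n\text{ and }s\geq\nu,
\end{align}
where $U$ is uniform on $\calS$. To verify it, apply \eqref{eq:mgf}. The logarithm of $\E\varphi_s(y-U)/\varphi_{s+1}(y)$ is at most
\begin{align}
\sup_\rho\Big\{\frac n2\log\Big(1+\frac1s\Big)-\frac n{2s}-\frac{n\|y\|^2}{2s(s+1)}+\frac{n\rho\|y\|}s-n'I(\rho)\Big\}.
\end{align}
The maximum over $y$ occurs at $\|y\|=\rho(s+1)$. With $z:=(1-\rho^2)(1+1/s)$, the expression in braces then equals
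\begin{align}
\frac n2(1-z)+\frac{n'}2\log z+\frac{n-n'}2\log\Big(1+\frac1s\Big)\leq\frac{n-n'}2\big(1+\log(1+P)\big),
\end{align}
where we used $\log z\leq z-1$. The right side is bounded for fixed $k$, which proves \eqref{eq:ratio}.

\subsection{Converse}
Fix an $N$-call decoder and $M\geq2k$. For $i\in[k]$, consider a modified run in which $Y$ is unchanged, but the calls ignore the indices $W_j$ with $j\neq i$. Let $\mathcal E_i$ be the event that this run returns $W_i$. If $W_i$ is the first transmitted index returned in the real run, then the two runs agree up to that call, so $\mathcal E_i$ occurs. Thus the decoder can recover a message only on $\bigcup_i\mathcal E_i$.

The event $\mathcal E_i$ is determined by the messages, the unsent codewords and $(U_i,Y)$. Introduce a reference law under which $Y$ has density $\varphi_\kappa$ and is independent of all the other variables just listed. Applying \eqref{eq:ratio} $k-1$ times bounds the density of $Y-U_i$ by $K^{k-1}\varphi_{\kappa-1}$. Hence the true law of these variables has density at most $K^{k-1}e^{\imath_i}$ with respect to the reference law.

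Under the reference law, condition on $(W_j)_{j\neq i}$. The index $W_i$ is uniform on the other $M-k+1$ indices. It is independent of $Y$ and of the array of codewords on those indices, and so it is independent of the modified run. Thus $\mathcal E_i$ has reference probability at most $N/(M-k+1)$. For every $\gamma$, it follows that
\begin{align}
\Pr\Big\{\bigcup_i\mathcal E_i\Big\}\leq\Pr\Big\{\max_i\imath_i>\gamma\Big\}+\frac{kK^{k-1}e^\gamma N}{M-k+1}.
\end{align}
Take $\gamma=\log M-\log N-\log n$, so that the last term is $O(1/n)$. Suppose that $\log M\geq n\rmC_k+\sqrt n(x+\tau)$ for a fixed $x>F^{-1}(\varepsilon)$. By the limit law in Section~\ref{sec:fixed}, the probability of recovering no message is at least $F(x)-o(1)$. This exceeds $\varepsilon$ for large $n$.

\subsection{Achievability}
For $\tau=0$, use SIC and Theorem~\ref{thm:fixed}. For $\tau>0$, let $N':=\lfloor N/k\rfloor$. Use $N'$ calls to obtain the $N'$ codewords nearest to $Y$. Starting from each of them, run the remaining $k-1$ stages of SIC. A stage costs one call, since the decoder can compare the new answer with the codewords it already knows. Among the resulting $N'$ sets, output one with the smallest final residual. This uses at most $N$ calls.

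Let $M=\lceil\exp(n\rmC_k+\sqrt n(x+\tau))\rceil$ for a fixed $x<F^{-1}(\varepsilon)$. There are three ways to fail.

First, $U_{\pi_0}$ may be missing from the initial list. By \eqref{eq:upper} and Markov's inequality, this has conditional probability at most $Me^{-n'I(\rho_0)}/N'$ when $\rho_0\geq0$. For fixed $k$, we have $\rho_0=\rho_*>0$ w.h.p., and \eqref{eq:IJ} gives $n'I(\rho_0)=\max_i\imath_i+o_p(\sqrt n)$. So this failure has probability at most $F(x)+o(1)$.

Second, the branch started at $U_{\pi_0}$ may leave the genie's path. Fix $\rho'\in(\kappa^{-1/2},(\kappa-1)^{-1/2})$. By \eqref{eq:crude}, $\rho_r\geq\rho'$ for all $r\geq1$ w.h.p. Since $I(\rho')>\rmC_k$, this failure has probability at most $kMe^{-n'I(\rho')}+o(1)=o(1)$.

Third, a wrong set may have residual norm at most $\|Z\|$. Such a set replaces the codewords of some $\calT\subseteq[k]$, with $|\calT|=j\geq1$, by $j$ distinct unsent codewords. Let $\bar U$ be their sum and let $y=Z+\sum_{i\in\calT}U_i$. Given the transmitted codewords and the noise, Markov's inequality and \eqref{eq:ratio} give
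\begin{align}
\Pr\{\|y-\bar U\|\leq\|Z\|\}\leq\frac{\E\varphi_\nu(y-\bar U)}{\varphi_\nu(Z)}\leq K^j\frac{\varphi_{\nu+j}(y)}{\varphi_\nu(Z)}=e^{-n\rmC(jP)+o_p(n)}.
\end{align}
There are at most $2^kM^j$ such sets. Also, $\rmC(jP)=\sum_{i=0}^{j-1}\rmC(P/(1+iP))>j\rmC_k$ for $1\leq j\leq k$. Hence this failure has probability $o(1)$.

The total error probability is at most $F(x)+o(1)$, which is below $\varepsilon$ for large $n$. Letting $x$ approach $F^{-1}(\varepsilon)$ in both parts completes the proof.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}
With a common codebook, SIC selects its own decoding order. We found the exact second-order value of this selection for spherical-type random codebooks under (A1)--(A3). It strictly improves the fixed-order bound for every fixed $k\geq2$, and it makes the second-order term positive when $k$ grows. The benefit is limited by the first search when $k$ is below the scale $(n\log n)^{1/3}$, and by a later stage when $k$ is above it. For Gaussian noise and fixed $k$ and $P$, no decoder with $e^{o(\sqrt n)}$ single-user calls does better to second order.

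Several questions remain. Our converses concern the random ensemble, and they do not rule out better structured codebooks. Assumption (A3) excludes payloads that are only polylogarithmic in $n$. Finally, we do not know whether an analogue of Theorem~\ref{thm:calls} holds for growing $k$, where a converse would have to follow the decoder beyond the first recovered message.

\appendix[Proof of Proposition~\ref{prop:rateless}]
Independent messages collide with probability at most $k^2/M$. Given that they do not, they have the distribution assumed in Section~\ref{sec:model}.

By the calculation in Lemma~\ref{lem:geometry}(b), $\|Y^{n_t}\|^2/(n_tP)$ has mean $\kappa$ and variance $O(k^2/n_t)$. By (A2), $n_t\geq c_0tn/k$. Stopping at $t<k$ requires a deviation from the mean of at least $k-t-1/2$. Failing the test at $t=k$ requires a deviation of more than $1/2$. By Chebyshev's inequality, the probability of a wrong stopping time is at most
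\begin{align}
O\Big(\frac{k^2}n\Big)+\sum_{t=1}^{k-1}O\Big(\frac{k^3}{nt(k-t)^2}\Big)=O\Big(\frac{k^2}n\Big)=o(1).
\end{align}

It remains to consider repeated selections. Along the genie's path, every $j\in\calD_r$ satisfies
\begin{align}
|\ip{U_j}{Y_r}|\leq\sqrt k\,\|\bH\|+|h_j|=\tO(k/\sqrt n),
\end{align}
which tends to zero because $k\leq n^\alpha$ with $\alpha<1/2$. By \eqref{eq:crude}, $\ip{U_{\pi_r}}{Y_r}\geq1-\delta_n$. So w.h.p.\ no canceled codeword wins a later search on this path. On that event, the decoder that allows repetitions succeeds exactly when the decoder of Definition~\ref{def:sic} does. The last two estimates do not depend on $M$, which completes the proof.\hfill$\square$

\end{document}
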